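\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathcal E}
\newcommand{\emp}{\mathrm e}

\title{A Single-Grid Proof of Corrected Generalization Bounds for\\ Local Sinkhorn Reconstruction of Bounded Lipschitz Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the two generalization bounds of Xia and Shen for the local Sinkhorn loss, with two necessary corrections to their constants. The setting is that of bounded random fields in $\R^d$ that are Lipschitz in the input and are sampled independently. One explicit coupling, built on a single grid, controls the regularization, sampling and neighborhood errors together, and the two bounds correspond to two mesh sizes. Kantorovich duality is the only result from optimal transport that we use. The corrections restore a factor $d$ in the regularization term and the Lipschitz constant $L$ in the neighborhood term. The sampling terms we obtain are stronger than the original ones. Two counterexamples and a separate argument show that the uncorrected bounds hold for all such fields bounded by $M$, over inputs of arbitrary dimension, exactly when $d\le 8$ and $L\le 2M$.
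\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item For bounded Lipschitz fields, both corrected bounds follow from one elementary estimate.
\item That estimate needs no entropic potentials, empirical process theory or multiscale matching.
\item The original constants are proved for $d\le8$ and $L\le2M$, and are refuted otherwise.
\end{itemize}

\section{Introduction}

Reconstructing a random field from scattered observations requires a way to compare two families of conditional distributions when only one realization may be available at each input. Local optimal transport (OT) methods pool the observations at nearby inputs and compare the resulting empirical measures \cite{XS24,XS25}. Entropic regularization makes this comparison cheaper \cite{Cuturi}, and subtracting the self-transport costs gives the Sinkhorn divergence \cite{Feydy}. Xia and Shen \cite{XS26} combined these ideas into a local Sinkhorn loss. Their main results, Theorems~2.1 and~2.2 of \cite{XS26}, bound the expected difference between this loss and the averaged squared Wasserstein-$2$ ($W_2$) distance.

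The proofs in \cite{XS26} import three results. The first is the estimate of the regularization bias in \cite[Theorem~1]{Genevay}. The second is the generalization bound for the local squared $W_2$ loss \cite{XS25}, which builds on the multiscale analysis of Fournier and Guillin \cite{FG}. The third is the sample complexity bound \cite[Theorem~3]{Genevay}, which rests on Sobolev estimates for entropic potentials and on Rademacher complexity in a reproducing kernel Hilbert space. Simpler approaches to entropic sample complexity are now available \cite{RS,Stromme,GNS}. They work with the entropic dual problem, and a comparison with $W_2^2$ then requires a separate bias estimate.

Our argument comes from work on explicit couplings. Block approximations of transport plans were introduced by Carlier \textit{et al.}~\cite{CDPS} and made quantitative in \cite{Genevay}. Minty's parametrization of a monotone set by sums of paired points \cite{Minty} was applied to the entropic bias by Eckstein and Nutz \cite{EN} and by Carlier, Pegon and Tamanini \cite{CPT}. The closest earlier work is that of Kato and Wang \cite{KW}. They bound the unregularized empirical cost by drawing two samples from an optimal plan and matching the midpoints, and they estimate the matching cost by \cite{FG} or by dyadic bounds. We also use two familiar devices: counting sample points in cells \cite{Dudley}, and linearizing the empirical cost at the population potentials, as in \cite{MBNW}.

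The simplification here is to couple the midpoints in blocks on one grid. The number of cells then bounds both the entropy of the coupling and the expected mass that must leave its cell. Hence the bias and the sampling error need no separate theories. Since the loss is compared directly with $W_2^2$, the population Sinkhorn divergence never appears.

Our contributions, all for bounded Lipschitz fields under independent sampling (Assumption~\ref{ass}), are the following.
\begin{itemize}
\item We derive both generalization bounds, with corrected constants, from one estimate whose proof takes about a page and uses none of the three imported results.
\item For neighborhoods of $k$ samples, we improve the rate in the first bound to $k^{-2/(d+4)}$ and remove the exponential factor from the second.
\item We show that a correction is unavoidable when $d\ge9$ or when the Lipschitz constant exceeds twice the bound on the fields. In the remaining cases, an additional argument gives the statements as printed in \cite{XS26}, with the moment convention of \cite{XS25}.
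\end{itemize}

Section~\ref{sec2} describes the setting and states the bounds. Section~\ref{sec3} gives the counterexamples, and Section~\ref{sec4} concludes. Appendices~\ref{appA} and~\ref{appB} contain the whole proof of the corrected bounds, while Appendix~\ref{appC} recovers the printed constants. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Main notation.}\label{tab}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$n$, $d$ & Dimensions of the input and of the output.\\
$M$, $L$ & Uniform bound ($M_0$ in \cite{XS26}) and Lipschitz constant of the fields.\\
$K$ & Closed ball of radius $M$ about the origin of $\R^d$.\\
$\mu_x$, $\hat\mu_x$ & Laws of the target and reconstructed fields at $x$.\\
$\mu_i^{\emp}$, $\hat\mu_i^{\emp}$ & Empirical measures on the neighborhood of $x_i$.\\
$N$, $N_\delta$ & Sample size, and neighborhood size at a random center.\\
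$\eps$, $\delta$ & Regularization parameter and neighborhood radius.\\
$\Err_\eps$ & Generalization error, Eq.~\eqref{error}.\\
\bottomrule
\end{tabular}
\end{table}

\section{A single-grid method for bounding the generalization error of the local Sinkhorn loss}\label{sec2}

In this section, we recall the local Sinkhorn loss and state our bounds. Let $f(x,\omega)$ and $\hat f(x,\hat\omega)$ be measurable random fields with inputs $x\in\mathcal D\subseteq\R^n$ and values in $\R^d$. Their laws at $x$ are $\mu_x$ and $\hat\mu_x$. For compactly supported probability measures $\alpha,\beta$ on $\R^d$ and $\eps>0$, put
\begin{align}
\mathrm{OT}_\eps(\alpha,\beta)&=\min_{\pi\in\Pi(\alpha,\beta)}\Big\{\int\|u-v\|^2\,\mathrm d\pi+\eps\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta)\Big\},\\
S_\eps(\alpha,\beta)&=\mathrm{OT}_\eps(\alpha,\beta)-\tfrac12\mathrm{OT}_\eps(\alpha,\alpha)-\tfrac12\mathrm{OT}_\eps(\beta,\beta).
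\end{align}
Here $\Pi(\alpha,\beta)$ is the set of couplings and $\|\cdot\|$ is the Euclidean norm. For $\eps=0$ we set $\mathrm{OT}_0=S_0=W_2^2$.

The observations are $y_j=f(x_j,\omega_j)$ and $\hat y_j=\hat f(x_j,\hat\omega_j)$ for $1\le j\le N$. For each center $x_i$, a nonempty and possibly random set $I_i\subseteq\{j:\|x_j-x_i\|<\delta\}$ is selected. We write $\mu_i^{\emp}$ and $\hat\mu_i^{\emp}$ for the empirical measures of $(y_j)_{j\in I_i}$ and $(\hat y_j)_{j\in I_i}$. The following hypotheses are those of \cite{XS26}, with the sampling model written out.

\begin{assumption}\label{ass}
There are constants $M,L>0$ for which the following hold.
\begin{enumerate}
\item Both fields take values in $K=\{u\in\R^d:\|u\|\le M\}$.
\item The maps $f(\cdot,\omega)$ and $\hat f(\cdot,\hat\omega)$ are $L$-Lipschitz for all $\omega,\hat\omega$.
\item The inputs $x_j$ are i.i.d.\ with law $\nu$. The $\omega_j$ are i.i.d.\ copies of $\omega$, and the $\hat\omega_j$ are i.i.d.\ copies of $\hat\omega$. The family $(x_i,I_i)_{i\le N}$ is independent of the family $(\omega_j,\hat\omega_j)_{j\le N}$.
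\end{enumerate}
\end{assumption}

The two noise sequences may depend on each other. The local Sinkhorn loss is the average of $S_\eps(\mu_i^{\emp},\hat\mu_i^{\emp})$ over the centers, and its generalization error is
\begin{equation}\label{error}
\Err_\eps=\E\,\bigg|\frac1N\sum_{i=1}^NS_\eps(\mu_i^{\emp},\hat\mu_i^{\emp})-\int_{\mathcal D}W_2^2(\mu_x,\hat\mu_x)\,\nu(\mathrm dx)\bigg|.
\end{equation}
Let $N_\delta=|I_i|$, where the center $i$ is chosen uniformly and independently of everything else. For $0<\eps<2M^2/\sqrt d$, define
\begin{equation}
b_\eps=2\eps\log\Big(\frac{2e^2M^2}{\sqrt d\,\eps}\Big).
\end{equation}
In this range of $\eps$, Theorems~2.1 and~2.2 of \cite{XS26} assert, respectively, that
\begin{align}
\Err_\eps&\le b_\eps+\frac{4M}{\sqrt N}+8CM\,\E\big[h(N_\delta,d)\big]+16M^2\delta,\label{P1}\\
\Err_\eps&\le b_\eps+C'e^{5M^2/\eps}\big(1+\eps^{-\lfloor d/2\rfloor}\big)\,\E\big[N_\delta^{-1/2}\big]+16M^2\delta,\label{P2}
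\end{align}
for some constants $C,C'$. In Eq.~\eqref{P2} we have written out the average over the random neighborhood size. The rate function is
\begin{equation}
h(k,d)=\begin{cases}2k^{-1/4}\sqrt{\log(1+k)},&d\le4,\\[1mm]
2k^{-1/4}+(Ak)^{-1/d}+(\hat Ak)^{-1/d},&d>4.\end{cases}
\end{equation}
Here $A=\prod_{s=1}^d(\sigma_s/\sigma_1)$, where $\sigma_s$ is the $L^6(\mu_{x_i})$ norm of the $s$th coordinate, and $\hat A$ is defined in the same way from $\hat\mu_{x_i}$. We follow \cite{XS25}, the source of $h$, for the sixth power and for the convention $\sigma_1\ge\dots\ge\sigma_d>0$; both are left out in \cite{XS26}. All we use is $0<A,\hat A\le1$, and only when comparing our bounds with Eq.~\eqref{P1}.

Eqs.~\eqref{P1} and~\eqref{P2} are false in general, as Section~\ref{sec3} shows. The bias estimate \cite[Theorem~1]{Genevay} contains a factor $d$ that is missing from $b_\eps$, and the last term has $2M$ in place of $L$. We prove both bounds with these two factors restored.

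\begin{theorem}[Generalization bound with a sampling term independent of $\eps$]\label{thm1}
Under Assumption~\ref{ass}, for $0<\eps<2M^2/\sqrt d$,
\begin{equation}\label{T1}
\Err_\eps\le d\,b_\eps+(32d+14)M^2\,\E\big[N_\delta^{-2/(d+4)}\big]+8ML\delta.
\end{equation}
With the above convention for $h$, the middle term is at most $8CM\,\E[h(N_\delta,d)]$ for $C=(4d+2)M$.
\end{theorem}

A sampling term of parametric order is available if its coefficient may depend on $\eps$.

\begin{theorem}[Generalization bound with a parametric sampling term]\label{thm2}
Under Assumption~\ref{ass}, for $0<\eps<2M^2/\sqrt d$,
\begin{equation}\label{T2}
\Err_\eps\le d\,b_\eps+14M^2\Big(1+\frac{2M}{\sqrt\eps}\Big)^{d/2}\,\E\big[N_\delta^{-1/2}\big]+8ML\delta.
\end{equation}
The middle term is at most that of Eq.~\eqref{P2}, for some $C'$ depending only on $d$ and $M$.
\end{theorem}

Both theorems are obtained in Appendix~\ref{appB} by choosing the number $m$ of grid cells per coordinate in the next estimate, which is proved in Appendix~\ref{appA}.

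\begin{lemma}[Single-grid estimate]\label{lem}
Under Assumption~\ref{ass}, let $\eps\ge0$ and let $m$ be a positive integer, which may be a function of $N_\delta$. Then
\begin{equation}\label{master}
\Err_\eps\le\E\bigg[d\eps\log m+\frac{8dM^2}{m^2}+14M^2\sqrt{\frac{m^d}{N_\delta}}\,\bigg]+8ML\delta.
\end{equation}
\end{lemma}

In low dimensions, cancellation between the three terms of $S_\eps$ allows the factor $d$ to be dropped.

\begin{theorem}[Generalization bounds with the original constants]\label{thm3}
Under Assumption~\ref{ass}, let $d\le8$ and $0<\eps<2M^2/\sqrt d$. Then Eq.~\eqref{T1} holds with $b_\eps$ in place of $d\,b_\eps$. So does Eq.~\eqref{T2}, once $2M/\sqrt\eps$ is replaced by $60M/\sqrt\eps$. In particular, if also $L\le2M$, then Eqs.~\eqref{P1} and~\eqref{P2} hold as stated above, with $C,C'$ depending only on $d$ and $M$.
\end{theorem}

Appendix~\ref{appC} proves this refinement. It is not used for Theorems~\ref{thm1} and~\ref{thm2}.

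To see how the parameters interact, suppose that all neighborhood sizes are of order $N\delta^n$. The last two terms of Eq.~\eqref{T1} balance at $\delta\asymp N^{-2/(2n+d+4)}$. The error is then of this order whenever $\eps\log(1/\eps)\lesssim\delta$. For fixed $\eps$, Eq.~\eqref{T2} gives a sampling term of order $(N\delta^n)^{-1/2}$, because the grid need not be refined beyond the scale $\sqrt\eps$.

Heterogeneity of the noise enters through the number of cells. Suppose that the $s$th coordinates of both fields are bounded by $M_s\in(0,M]$. The grid in Appendix~\ref{appA} then only has to cover $\prod_s[-M_s,M_s]$. Thus $m^d$ in Eq.~\eqref{master} may be replaced by $\prod_s\lceil mM_s/M\rceil$, and $d\log m$ by the logarithm of this product.

\section{Counterexamples}\label{sec3}

In this section, we show that both corrections are needed. In each example $\nu$ has finite support, the full neighborhoods are used, and $A=\hat A=1$. Consequently $N_\delta\to\infty$ in probability as $N\to\infty$. With any constants independent of $N$, each of Eqs.~\eqref{P1} and~\eqref{P2} would imply
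\begin{equation}\label{limit}
\limsup_{N\to\infty}\Err_\eps\le b_\eps+16M^2\delta.
\end{equation}
We begin with the dimension.

\begin{example}
Let $d\ge9$, let $\mathcal D$ be one point, and put $M=\sqrt d$ and $\eps=q^{-2}$ for an integer $q\ge2$. Let $\mu$ be uniform on $\{1/q,2/q,\dots,1\}^d$ and let $\hat\mu$ be the point mass at $(1,\dots,1)$. If $\alpha$ is the empirical measure of the $N$ observations, the loss equals $W_2^2(\alpha,\hat\mu)-\frac12\mathrm{OT}_\eps(\alpha,\alpha)$.

Write $H$ for Shannon entropy. For any coupling $(U,V)$ of $\alpha$ with itself, Jensen's inequality gives
\[
H(V\mid U)-\eps^{-1}\E\|U-V\|^2\le\log\sum_{a\in\mathbb Z^d}e^{-\|a\|^2}\le d\log2.
\]
The KL term of this coupling is $H(\alpha)-H(V\mid U)$, so $\mathrm{OT}_\eps(\alpha,\alpha)\ge\eps(H(\alpha)-d\log2)$. Almost surely, $H(\alpha)\to d\log q$ and $W_2^2(\alpha,\hat\mu)\to W_2^2(\mu,\hat\mu)$. By Fatou's lemma,
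\[
\liminf_{N\to\infty}\Err_\eps\ge\frac d2\,\eps\log\frac q2,
\qquad\text{whereas}\qquad
b_\eps=4\eps\log q+2\eps\log(2e^2\sqrt d).
\]
Taking $q$ large and then $\delta$ small contradicts Eq.~\eqref{limit}. The example is admissible for every $L$, and rescaling gives every $M$. It also shows that the factor $d$ in $d\,b_\eps$ cannot be replaced by anything below $d/8$.
\end{example}

Next, we turn to the Lipschitz constant.

\begin{example}
Let $d$ be arbitrary and $L>2M$. Choose $0<r<M/L$ and $r<\delta<\sqrt2\,r$. Let $\mathcal D=\{0,re_1,\dots,re_n\}\subset\R^n$ with $n\ge2$. The measure $\nu$ gives mass $n^{-1/2}$ to the origin and divides the rest equally. With $w=d^{-1/2}(1,\dots,1)$, take the deterministic fields
\[
f(x)=(M-L\|x\|)w,\qquad \hat f(x)=-f(x).
\]
The only locations in the neighborhood of $re_s$ are $re_s$ and $0$. Let $N\to\infty$ and then $n\to\infty$. The fraction of that neighborhood located at $0$ tends to one, so its Sinkhorn divergence tends to $\|Mw-(-Mw)\|^2=4M^2$. The fraction of centers located at $0$ tends to zero. Therefore
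\[
\lim_{n\to\infty}\lim_{N\to\infty}\Err_\eps=4M^2-4(M-Lr)^2=8MLr-4L^2r^2.
\]
Taking $r$ small, $\delta$ close to $r$, and $\eps$ small contradicts Eq.~\eqref{limit}. The same computation shows that the coefficient $8ML$ cannot be lowered uniformly in $n$.
\end{example}

\section{Summary and conclusion}\label{sec4}

In this paper, we reduced the two generalization bounds for the local Sinkhorn loss, with corrected constants and under Assumption~\ref{ass}, to one block coupling of midpoints. We also found that the original constants are valid for all admissible models, over all input dimensions, precisely when $d\le8$ and $L\le2M$.

A single grid does not give the best possible rates. For $k$ samples and $d>4$, the rate $k^{-2/d}$ is known for $W_2^2$ \cite{Chizat}, and the joint dependence on $k$ and $\eps$ for the entropic cost is determined up to logarithms in \cite{LOW}. Our argument also does not estimate the distance from the loss to the population Sinkhorn divergence without a bias term. It would be useful to know whether an equally short proof can do so, and whether the present one extends to unbounded fields.

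\appendix

\section{Proof of Lemma~\ref{lem}}\label{appA}

We use Kantorovich duality in the following form \cite[Theorem~5.10]{Villani}. For probability measures $\alpha,\beta$ on $K$, there are a $W_2$-optimal coupling $\pi$ and continuous functions $\varphi,\psi$ on $K$ such that
\[
g(u,v):=\|u-v\|^2-\varphi(u)-\psi(v)
\]
vanishes $\pi$-almost everywhere, and $\min_{v\in K}g(u,v)=\min_{u\in K}g(u,v)=0$ identically. In particular $g\ge0$. Since the cost lies in $[0,4M^2]$, each of $\varphi,\psi$ has oscillation at most $4M^2$. Expanding the squares gives
\begin{equation}\label{four}
g(u,v')+g(u',v)-g(u,v)-g(u',v')=2(u-u')\cdot(v-v').
\end{equation}

Condition on the inputs and the sets $I_i$. Fix a center $x=x_i$ and relabel $I_i$ as $\{1,\dots,k\}$, so that $m$ is now fixed. Call a nonnegative $k\times k$ matrix $P$ a \emph{plan} if every row and column sums to $1/k$. Placing mass $P_{jl}$ at $(y_j,\hat y_l)$ gives a coupling of $\mu_i^{\emp}$ and $\hat\mu_i^{\emp}$, and every coupling arises in this way. Its KL term is at most $\sum_{j,l}P_{jl}\log(k^2P_{jl})$, by the log-sum inequality if some points coincide.

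\medskip\noindent\textbf{Step 1: reduction to midpoints.}
Take $\pi,\varphi,\psi,g$ for the pair $(\mu_x,\hat\mu_x)$, and put $u_j=f(x,\omega_j)$ and $v_j'=\hat f(x,\hat\omega_j)$. These points are within $L\delta$ of $y_j$ and $\hat y_j$, so
\[
\big|\|y_j-\hat y_l\|^2-\|u_j-v_l'\|^2\big|\le4M\cdot2L\delta=:\eta.
\]
Using fresh randomness, draw $v_j$ given $u_j$, and $u_j'$ given $v_j'$, from the conditional laws of $\pi$. Each of the sequences $(u_j,v_j)_j$ and $(u_j',v_j')_j$ is then i.i.d.\ with law $\pi$. Let $z_j=(u_j+v_j)/2$ and $z_j'=(u_j'+v_j')/2$, which lie in $K$. By Eq.~\eqref{four} and $4a\cdot b\le\|a+b\|^2$, almost surely
\[
0\le g(u_j,v_l')\le2(u_j-u_l')\cdot(v_j-v_l')\le2\|z_j-z_l'\|^2.
\]
With $\Lambda=\frac1k\sum_j\big(\varphi(u_j)+\psi(v_j')\big)$, every plan therefore satisfies
\begin{equation}\label{sandwich}
\Lambda-\eta\le\sum_{j,l}P_{jl}\|y_j-\hat y_l\|^2\le\Lambda+\eta+2\sum_{j,l}P_{jl}\|z_j-z_l'\|^2.
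\end{equation}

\medskip\noindent\textbf{Step 2: the block plan.}
Partition $[-M,M]^d$ into $m^d$ cubes of side $2M/m$. Let $p_Q$ and $q_Q$ be the fractions of the $z_j$ and of the $z_l'$ in the cube $Q$. Choose a coupling $\gamma$ of $p$ and $q$ with $\gamma_{QQ}=\min(p_Q,q_Q)$. Its off-diagonal mass is $\tau=\frac12\sum_Q|p_Q-q_Q|$. Spread each entry evenly over its block:
\[
P_{jl}=\frac{\gamma_{QQ'}}{k^2p_Qq_{Q'}}\qquad\text{for }z_j\in Q,\ z_l'\in Q'.
\]
This is a plan, and $k^2P_{jl}\le1/p_Q$. A cube has squared diameter $4dM^2/m^2$ and $K$ has squared diameter $4M^2$. Hence
\begin{equation}\label{block}
\begin{aligned}
\sum_{j,l}P_{jl}\log(k^2P_{jl})&\le\sum_Qp_Q\log\frac1{p_Q}\le d\log m,\\
\sum_{j,l}P_{jl}\|z_j-z_l'\|^2&\le\frac{4dM^2}{m^2}+4M^2\tau.
\end{aligned}
\end{equation}
Put $R=d\eps\log m+8dM^2/m^2$. Since $\mathrm{KL}\ge0$, Eqs.~\eqref{sandwich} and~\eqref{block} give
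\[
\Lambda-\eta\le\mathrm{OT}_\eps(\mu_i^{\emp},\hat\mu_i^{\emp})\le\Lambda+\eta+R+8M^2\tau.
\]
The same construction with $y_j$ in place of both $z_j$ and $z_j'$ has $\tau=0$, and shows that $0\le\mathrm{OT}_\eps(\mu_i^{\emp},\mu_i^{\emp})\le R$. The same holds for $\hat\mu_i^{\emp}$. Thus
\begin{equation}\label{pathwise}
\big|S_\eps(\mu_i^{\emp},\hat\mu_i^{\emp})-\Lambda\big|\le R+\eta+8M^2\tau.
\end{equation}

\medskip\noindent\textbf{Step 3: expectations.}
Both $kp_Q$ and $kq_Q$ are binomial with $k$ trials and the same success probability $\rho_Q$. By the Cauchy--Schwarz inequality,
\[
\E\tau\le\sum_Q\sqrt{\rho_Q/k}\le\sqrt{m^d/k}.
\]
An average of $k$ i.i.d.\ variables in an interval of length $4M^2$ has standard deviation at most $2M^2/\sqrt k$. As $\Lambda$ is a sum of two such averages and has mean $W_2^2(\mu_x,\hat\mu_x)$, Eq.~\eqref{pathwise} yields
\[
\E\big|S_\eps(\mu_i^{\emp},\hat\mu_i^{\emp})-W_2^2(\mu_x,\hat\mu_x)\big|\le R+\eta+12M^2\sqrt{m^d/k}.
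\]
Now average over $i$ and remove the conditioning. The same standard deviation bound shows that replacing $\frac1N\sum_iW_2^2(\mu_{x_i},\hat\mu_{x_i})$ by its mean costs at most $2M^2/\sqrt N$. This is at most $2M^2\,\E\sqrt{m^d/N_\delta}$, and Eq.~\eqref{master} follows.\qed

\section{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{appB}

Put $t=2M^2/(\sqrt d\,\eps)>1$, so that $b_\eps=\eps(4+2\log t)$. The product coupling shows that $0\le\mathrm{OT}_\eps\le4M^2$ for measures on $K$, whence $\Err_\eps\le8M^2=4\sqrt d\,t\eps$. If $t\le\sqrt d$, this is at most $d\,b_\eps$ and both bounds hold. Otherwise $m_\eps=\lceil2M/\sqrt\eps\rceil$ satisfies $m_\eps\le1+\sqrt2\,t\le et$, and so
\[
d\eps\log m_\eps+\frac{8dM^2}{m_\eps^2}\le d\eps(3+\log t)\le d\,b_\eps.
\]
Lemma~\ref{lem} with $m=m_\eps$ gives Eq.~\eqref{T2}.

For Eq.~\eqref{T1}, write $k=N_\delta$ and take $m=\min\{m_\eps,\lfloor k^{1/(d+4)}\rfloor\}$. Then
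\[
\log m\le\log m_\eps,\qquad m^{-2}\le m_\eps^{-2}+4k^{-2/(d+4)},\qquad\sqrt{m^d/k}\le k^{-2/(d+4)},
\]
and Lemma~\ref{lem} gives the claim.

It remains to compare the sampling terms with the original ones. For $d\le4$ we have $k^{-2/(d+4)}\le k^{-1/4}\le h(k,d)$. For $d>4$ we have $k^{-2/(d+4)}\le k^{-1/d}\le h(k,d)$, because $A\le1$. Finally, $(1+2s)^{d/2}e^{-5s^2}$ is bounded on $s\ge0$, and we take $s=M/\sqrt\eps$.\qed

\section{Proof of Theorem~\ref{thm3}}\label{appC}

Keep $t$ as in Appendix~\ref{appB}. It suffices to prove that, for $d\le8$ and finitely supported probability measures $\alpha,\beta$ on $K$,
\begin{equation}\label{refined}
|S_\eps(\alpha,\beta)-W_2^2(\alpha,\beta)|\le\eps(3.98+2\log t)=b_\eps-\frac{\eps}{50}.
\end{equation}
Indeed, this gives $\Err_\eps\le b_\eps-\eps/50+\Err_0$, and Lemma~\ref{lem} bounds $\Err_0$. The choice $m=\lfloor N_\delta^{1/(d+4)}\rfloor$ proves the first assertion. The choice $m=\lceil60M/\sqrt\eps\rceil$ has $8dM^2/m^2\le\eps/50$ and proves the second. The comparison with Eqs.~\eqref{P1} and~\eqref{P2} is then as in Appendix~\ref{appB}.

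To prove Eq.~\eqref{refined}, we resample given a noisy observation. Feng \cite[Theorem~6.4]{Feng} uses this device for a different comparison of $S_\eps$ with $W_2^2$. We write $I$ for mutual information and use its standard properties \cite{CT}. Put $\Delta(\alpha,\beta)=\mathrm{OT}_\eps(\alpha,\beta)-W_2^2(\alpha,\beta)$, so that
\[
S_\eps(\alpha,\beta)-W_2^2(\alpha,\beta)=\Delta(\alpha,\beta)-\tfrac12\Delta(\alpha,\alpha)-\tfrac12\Delta(\beta,\beta).
\]

Let $(U,V)$ be any coupling of $\alpha,\beta$, and suppose that $Z=U+V$ satisfies $\E\|Z-\E Z\|^2\le\kappa$. For every $D>0$ there is an observation $T$ with
\begin{equation}\label{channel}
\E\|Z-\E[Z\mid T]\|^2\le D,\qquad I(U,V;T)\le\frac d2\log^+\frac\kappa D,
\end{equation}
where $\log^+=\max(\log,0)$. If $\kappa\le D$, take $T$ constant. Otherwise, let $T$ be $Z$ plus independent centered isotropic Gaussian noise of total variance $s=\kappa D/(\kappa-D)$. The estimator $\E Z+\frac{\kappa}{\kappa+s}(T-\E Z)$ has mean squared error at most $\kappa s/(\kappa+s)=D$. An isotropic Gaussian maximizes differential entropy at a given total variance, so $I(U,V;T)\le\frac d2\log(1+\kappa/s)=\frac d2\log(\kappa/D)$.

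In what follows, $(U',V')$ denotes a conditionally independent copy of $(U,V)$ given $T$.

\medskip\noindent\textbf{Upper bound.}
Let $(U,V)$ be $W_2$-optimal and let $T$ be any observation. The coupling $(U,V')$ has excess transport cost $2\E\big[(U-\E[U\mid T])\cdot(V-\E[V\mid T])\big]$, and $I(U;V')\le I(U,V;T)$ by data processing. Hence
\begin{equation}\label{resample}
\Delta(\alpha,\beta)\le\tfrac12\E\|Z-\E[Z\mid T]\|^2+\eps I(U,V;T).
\end{equation}
Eq.~\eqref{channel} with $\kappa=4M^2$ and $D=d\eps$ gives $\Delta(\alpha,\beta)\le\frac{d\eps}2(1+\log(2t))$.

Next take $T=(\tilde U,\tilde V)$, where $\tilde U$ is drawn given $U$, and $\tilde V$ is drawn given $V$, from the optimal plans for $\mathrm{OT}_\eps(\alpha,\alpha)$ and $\mathrm{OT}_\eps(\beta,\beta)$. The two draws are independent given $(U,V)$. Estimating $Z$ by $\tilde U+\tilde V$ bounds the first term in Eq.~\eqref{resample} by $\E\|U-\tilde U\|^2+\E\|V-\tilde V\|^2$. Subadditivity of entropy gives $I(U,V;T)\le I(U;\tilde U)+I(V;\tilde V)$. Thus $\Delta(\alpha,\beta)\le\Delta(\alpha,\alpha)+\Delta(\beta,\beta)$, and for $d\le8$,
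\[
S_\eps(\alpha,\beta)-W_2^2(\alpha,\beta)\le\tfrac12\Delta(\alpha,\beta)\le2\eps(1+\log(2t))\le\eps(3.98+2\log t).
\]

\medskip\noindent\textbf{Lower bound.}
Now let $(U,V)$ be optimal for $\mathrm{OT}_\eps(\alpha,\beta)$ and put $J=I(U;V)$. With $g$ as in Appendix~\ref{appA}, we have $\Delta(\alpha,\beta)=\E g(U,V)+\eps J$. Take $T$ from Eq.~\eqref{channel} with $D=d\eps/4$. By Eq.~\eqref{four} and $g\ge0$,
\[
\E\|U-U'\|^2+\E\|V-V'\|^2\le\E\|Z-U'-V'\|^2+2\E g(U,V)\le2D+2\E g(U,V).
\]
Data processing and the chain rule give
\[
I(U;U')+I(V;V')\le I(U;T)+I(V;T)=I(U,V;T)+J-I(U;V\mid T)\le I(U,V;T)+J.
\]
Using $(U,U')$ and $(V,V')$ in the two self-transport problems, we obtain
\begin{equation}\label{lower}
W_2^2(\alpha,\beta)-S_\eps(\alpha,\beta)\le\frac{d\eps}4\Big(1+\log^+\frac{4\kappa}{d\eps}\Big)-\frac{\eps J}2.
\end{equation}
Suppose that $\kappa=aM^2$ is admissible for some $a\ge7/2$. Then $4\kappa/(d\eps)=2at/\sqrt d>1$. For fixed $t$, the function $\frac d4\big(1+\log(2at/\sqrt d)\big)$ increases on $1\le d\le8$. So the right side of Eq.~\eqref{lower} is at most
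\[
\eps\big(2+\log(a^2/2)-J/2+2\log t\big).
\]
If $J\ge1/5$, take $a=4$, which is always admissible, and note that $2+\log8-1/10<3.98$. If $J<1/5$, use Pinsker's inequality, by which the law of $(U,V)$ is within $\ell^1$ distance $\sqrt{2J}$ of $\alpha\otimes\beta$. It gives
\[
\E\|Z-\E Z\|^2\le2M^2+2\big(\E[U\cdot V]-\E U\cdot\E V\big)\le2M^2\big(1+\sqrt{2J}\big)<\tfrac72M^2.
\]
We may then take $a=7/2$, for which $2+\log(49/8)<3.98$. This proves Eq.~\eqref{refined}.\qed

\end{document}
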